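# A Short Proof that (Stochastic) Gradient Descent Optimizes Over-parameterized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Cao, Zhou and Gu (2018) proved that gradient descent and stochastic gradient descent, started from Gaussian weights, minimize a broad class of classification losses on deep ReLU networks of polynomial width. We give a short, self-contained proof. We write the network as one nilpotent matrix and bound its resolvent simultaneously for all sparse changes of the activation pattern. This one estimate controls both forward and backward propagation near the initialization. A power series gives the gradient lower bound, and one moment inequality covers both algorithms. The proof needs no additional assumption for the stochastic method, and its width requirement is only polylogarithmic in the inverse target accuracy.

## 1 Introduction

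Deep networks are routinely trained to fit their data by gradient methods, although the training loss is neither convex nor smooth. Over-parameterization offers one explanation: a wide network can fit the data while its weights barely move. Li and Liang (2018) and Du et al. (2019) made this precise for one hidden layer. Allen-Zhu, Li and Song (2019) and Zou, Cao, Zhou and Gu (2018) did so for deep ReLU networks, with width polynomial in the depth.

Our subject is the theorem of the last paper, which we call ZCZG. It allows nonconvex losses, trains every hidden layer, and asks only that examples with different labels be separated. Its proof establishes eight properties of the initial network and eight of the perturbed network, and then treats gradient descent (GD) and stochastic gradient descent (SGD) separately.

The main difficulty is to avoid losing a constant factor at each layer. ZCZG first bound products of the initial weight and activation matrices, with further bounds for sparse vectors on one or both sides. They then expand each perturbed product into as many as $3^L$ terms, where $L$ is the depth.

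We allow for the changed activations before applying concentration. Forcing a few prescribed units on or off barely changes the expected squared norm of a layer's output, and there are few enough ways to do so for a union bound. Our contributions are as follows.

- We prove that the network gradient is stable near the initialization (Theorem 5.2). The proof uses no expansion of matrix products and no sparse bilinear estimates.
- We obtain the gradient lower bound from entrywise concentration of a Gram matrix (Theorem 5.1). This replaces the construction of favorable regions for individual neurons and the covering of all coefficient vectors.
- We analyze GD and SGD together (Lemmas 5.3–5.5). Both guarantees concern the last iterate and have the iteration counts of ZCZG. The required width is smaller, and their extra assumption for SGD is dropped.

Only textbook facts are used without proof. Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices prove the supporting statements.

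## 2 Related Work

**Deep ReLU networks of polynomial width.** Zou and Gu (2019) sharpened the width requirement for the square loss, quoting the semi-smoothness theorem of Allen-Zhu et al. (2019). Chen et al. (2021), extending Ji and Telgarsky (2020), obtained width polylogarithmic in the inverse accuracy for the logistic loss. Their optimization argument is short, but it uses convexity of the loss and quotes the linearization estimates of Cao and Gu (2019). Li et al. (2025) and Zhou et al. (2026) refine and extend such propagation estimates. It is this underlying part of the theory that we chiefly shorten.

**Short proofs in other settings.** Nguyen (2021) gave a short convergence proof that does not track activations. It concerns the square loss and relies on training the output layer. Its conditions involve products of the layers' operator norms, which are exponential in the depth under the present initialization. It therefore does not give the theorem considered here.

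**Ideas that we borrow.**

- Staying near the initialization, using the last hidden layer for the gradient lower bound, and counting sign changes through small preactivations come from the four papers cited at the start of Section 1.
- Norm preservation by a gated Gaussian layer appears in ZCZG and in Allen-Zhu et al. (2019). The latter also split the coordinates into small groups before taking nets.
- The block matrix form of a network is used by El Ghaoui et al. (2021). Geuchen et al. (2023) count the activation patterns generated by varying the input, in order to bound Lipschitz constants.
- Bounding a kernel below by high entrywise powers is a known method (Oymak and Soltanolkotabi, 2020; Panigrahi et al., 2020). Becchetti et al. (2026, Remark 4.7) discuss the resulting rate for pairwise separated data. We adapt the method to separation between classes.
- Our SGD argument uses the strong growth condition (Schmidt and Le Roux, 2013). For earlier arguments that confine SGD to a ball, including supermartingale arguments, see Oymak and Soltanolkotabi (2019), An and Lu (2023), and Liu et al. (2023). Charging path length to the decrease of the loss is Łojasiewicz's classical argument, used for deep networks by Zou and Gu (2019).

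## 3 Problem Setup and Preliminaries

### 3.1 Notation

The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, a matrix or a tuple of matrices. The operator norm is $\|\cdot\|_{\rm op}$. The positive constants $c,C$ may change from line to line and depend only on the loss function. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. The notation $\tilde O,\tilde\Omega$ hides logarithms of $n,L,1/\phi,1/\delta$.

### 3.2 Problem Setup

The data are $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ for $1\le i\le n$. The weights are $W=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{m_l\times m_{l-1}}$ and $m_0=d$. These matrices are the transposes of those in ZCZG. With $\sigma(z)=\max\{z,0\}$, put
$$
h_{0,i}=x_i,\qquad h_{l,i}=\sigma(W_lh_{l-1,i}),\qquad f_i(W)=\langle v,h_{L,i}\rangle,\qquad L_S(W)=\frac1n\sum_{i=1}^n\ell\big(y_if_i(W)\big).
$$
The vector $v\in\{-1,1\}^{m_L}$ is fixed, and its entries sum to zero. The following conditions are all among the hypotheses of ZCZG.

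**Assumption 3.1.** The loss $\ell$ is nonincreasing, tends to $0$ at $+\infty$, and has a $\lambda$-Lipschitz derivative.

**Assumption 3.2.** There are $\alpha_0\in(0,\infty]$, $\alpha_1>0$ and $p\in[0,1]$ such that $-\ell'\ge\min\{\alpha_0,\alpha_1\ell^p\}$.

**Assumption 3.3.** Each $x_i$ is a unit vector whose last coordinate is a constant $\mu\in(0,1)$. If $y_i\ne y_j$, then $\|x_i-x_j\|\ge\phi>0$.

**Assumption 3.4.** The widths satisfy $m\le m_l\le2m$ for $1\le l\le L$.

As in the proof of ZCZG, we take $\phi\le\min\{\mu,1/L\}$. This loses nothing, since replacing $1/\phi$ by $\max\{1/\phi,1/\mu,L\}$ preserves Assumption 3.3 and keeps polynomial bounds polynomial.

### 3.3 Optimization Algorithms

**Gaussian initialization.** The entries of $W^{(0)}$ are independent, and those of $W_l^{(0)}$ have law $N(0,2/m_l)$.

**GD and SGD.** Both methods iterate
$$
W^{(k+1)}=W^{(k)}-\frac{\eta}{|\mathcal B_k|}\sum_{i\in\mathcal B_k}\ell'\big(y_if_i(W^{(k)})\big)\,y_i\nabla f_i(W^{(k)}).
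$$
For GD, $\mathcal B_k$ is the whole sample. For SGD, it is a fresh uniform minibatch of any size $B\ge1$, drawn with or without replacement. Gradients are given by backpropagation with $\sigma'(0)=0$.

### 3.4 Preliminaries

**The loss.** Assumption 3.1 gives the first of the following bounds. The second follows by taking $t=-\ell'(z)/\lambda$.
$$
0\le\ell(z+t)\le\ell(z)+\ell'(z)t+\lambda t^2/2,\qquad \ell'(z)^2\le2\lambda\ell(z).\tag{3.1}
$$
If $\ell\equiv0$, there is nothing to prove. Otherwise $\ell$ takes every small positive value, so (3.1) and Assumption 3.2 force $p\ge1/2$. The proofs may therefore assume $1/2\le p\le1$.

**The network as one matrix.** Fix an input $x$ and drop the index $i$. Index $\mathbb R^N$ by the hidden units and one extra coordinate, which forms layer $0$. Then $N\le3Lm$. Let $A$ be the $N\times N$ matrix with block $(1,0)$ equal to $W_1x$, block $(l,l-1)$ equal to $W_l$ for $l\ge2$, and all other blocks zero. Pad $v$ with zeros, and set
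$$
h=(1,h_1,\dots,h_L),\quad g=Ah,\quad D=\operatorname{diag}(\mathbf 1\{g_j>0\}),\quad R=(I-DA)^{-1},\quad b=R^\top v.
$$
The resolvent $R=\sum_{k=0}^L(DA)^k$ exists because $DA$ is nilpotent. Write $e_j$ for the coordinate vectors. The forward pass reads $h=e_0+DAh$ and the backward pass reads $b=v+A^\top Db$. Thus
$$
h=Re_0,\qquad f=\langle b,e_0\rangle,\qquad \nabla_{W_l}f=(Db)_l\,h_{l-1}^\top,\tag{3.2}
$$
where $(Db)_l$ is the block of $Db$ in layer $l$, and $h_0=x$.

**Differentiation along a segment.** Let $W(t)$ be affine in $t\in[0,1]$. By induction on the layer, every preactivation is continuous and piecewise polynomial in $t$, with finitely many pieces. So $D(t)$ is locally constant outside a finite set. Outside that set, differentiating $h=e_0+DAh$ gives
$$
\dot h=RD\dot Ah,\qquad \dot f=\langle\nabla f,\dot W\rangle.\tag{3.3}
$$
Since $h$ and $f$ are continuous, these identities may be integrated over the segment.

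**Standard facts.** For (F1) and (F2), see Vershynin (2018, Sections 2.8, 4.2 and 4.4). For (F3), see Cho and Saul (2009).

- **(F1)** (Bernstein.) Let $X_1,\dots,X_M$ be independent, with $|X_r|\le4(1+Z_r^2+Z_r'^2)$ for some standard normal variables $Z_r,Z_r'$. For $0<t\le1$, their average is within $t$ of its mean except with probability $2e^{-c_0Mt^2}$, where $c_0>0$ is absolute.
- **(F2)** The unit sphere of $\mathbb R^k$ has a net $\mathcal N$ of at most $5^k$ points such that $\|P\|_{\rm op}\le2\max_{u\in\mathcal N}\|Pu\|$ for every matrix $P$ with $k$ columns. A standard Gaussian $k\times k'$ matrix has operator norm at most $C(\sqrt k+\sqrt{k'}+t)$ except with probability $2e^{-t^2}$.
- **(F3)** Let $Z,Z'$ be jointly normal and standard, with correlation $t$. Then $\mathbb P(Z>0,Z'>0)=\frac14+\frac{\arcsin t}{2\pi}$. The function $\kappa(t)=2\mathbb E[\sigma(Z)\sigma(Z')]$ satisfies $\kappa(1)=1$ and $\kappa'(t)=1-\frac{\arccos t}{\pi}$.
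- **(F4)** (Hoeffding's lemma.) If $|X|\le\nu$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\nu^2/2}$. (Ville's inequality.) A nonnegative supermartingale started at a constant $M_0$ reaches $1$ with probability at most $M_0$.

## 4 Main Theory

Fix an accuracy $\epsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1)$. For $K$ iterations with step size $\eta$, write
$$
T=K\eta m,\qquad \chi=\log\frac{8n}{\delta},\qquad
\Gamma=\begin{cases}1,&p<1/2,\\ \log(1/\epsilon),&p=1/2,\\ \epsilon^{1-2p},&p>1/2.\end{cases}
$$
Both theorems use the conditions
$$
T\ge C\,\frac{n^2\chi^3}{\phi}\,\Gamma,\qquad m\ge C\,\frac{n^{16}L^{36}}{\phi^8}\log^{15}\frac{8nLmT}{\delta}.\tag{4.1}
$$

### 4.1 Gradient Descent

**Theorem 4.1.** Let Assumptions 3.1–3.4 and (4.1) hold, and let $\eta\le c/(L^4m)$. With probability at least $1-\delta$, GD satisfies $L_S(W^{(K)})\le\epsilon$.

**Remark 4.2.** To recover the GD theorem of ZCZG, take their step size $\eta=cn^{-3}L^{-9}m^{-1}$ and the least $K$ allowed by (4.1). Then $K=\tilde O(n^5L^9\phi^{-1})\,\Gamma$, and it suffices that
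$$
m=\tilde\Omega(n^{16}L^{36}\phi^{-8})\log^{15}(e+\Gamma).
$$
Since $\log^{15}(e+\Gamma)\le C\Gamma$, their width $\tilde\Omega(\operatorname{poly}(n,\phi^{-1},L))\,\Gamma$ is enough. The explicit polynomials in their proof are all at least $n^{24}L^{38}\phi^{-8}$.

### 4.2 Stochastic Gradient Descent

**Theorem 4.3.** Let Assumptions 3.1–3.4 and (4.1) hold, and let $\eta\le c\phi/(n^2L^8\chi^2m)$. For every batch size, with probability at least $1-\delta$, SGD satisfies $L_S(W^{(K)})\le\epsilon$.

**Remark 4.4.** The SGD theorem of ZCZG calls for a step size $O(n^{-3}L^{-9}m^{-1})$. Their proof chooses $O(\phi B^2n^{2p-7}L^{-9}m^{-1})$, which carries the same factor $\phi$ as ours and lies in our range up to logarithms. To recover their theorem, take $\eta=c\phi\chi^{-2}n^{-3}L^{-9}m^{-1}$. Then $K=\tilde O(n^5L^9\phi^{-2})\,\Gamma$ and the width in Remark 4.2 suffice. We need neither their factor $\Gamma^2$ in the width nor their additional upper bound on $|\ell'|$.

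**Corollary 4.5.** If $\ell(0)>0$, then with probability at least $1-\delta$ either method reaches zero training error, with width and iteration count $\tilde O(\operatorname{poly}(n,\phi^{-1},L))$.

*Proof.* Take $\epsilon=\min\{1/2,\ell(0)/(2n)\}$. An example with $y_if_i\le0$ would contribute at least $\ell(0)/n$ to $L_S$. ∎

## 5 Proof of the Main Theory

The proof has three steps.

1. At initialization, nonnegative combinations of the vectors $y_i\nabla f_i$ cannot cancel.
2. These vectors change little in a ball around the initialization.
3. In that ball, each iteration contracts a moment of the loss. This gives the convergence rate and also keeps the iterates in the ball.

The first two steps are the following theorems, proved in Appendices A and B.

**Theorem 5.1.** Let $\gamma=c\sqrt{\phi/\chi}/n$, and suppose $m\ge Cn^4\phi^{-6}\log(8nL/\delta)$. With probability at least $1-\delta/4$, every $a\in[0,\infty)^n$ satisfies
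$$
\Big\|\frac1n\sum_ia_iy_i\nabla f_i(W^{(0)})\Big\|\ge2\gamma\sqrt m\,\|a\|_\infty.
$$

**Theorem 5.2.** Let $0<\omega\le1$, $\iota=\log(8nLm/\delta)$, $\tau=c\omega^3L^{-10}\iota^{-3/2}$ and $G=CL^2$. Suppose $m\ge CL^{10}\omega^{-4}\iota^3$. With probability at least $1-\delta/2$, for all $i$ and all $W$ with $\|W-W^{(0)}\|\le\tau$,
$$
|f_i(W^{(0)})|\le C\sqrt\chi,\qquad \|\nabla f_i(W)\|\le G\sqrt m,\qquad \|\nabla f_i(W)-\nabla f_i(W^{(0)})\|\le\omega\sqrt m.
$$

### 5.1 Proof of Theorems 4.1 and 4.3

We may assume $\gamma\le1\le G$. Take $\omega=\gamma^2/(8G)$. Condition (4.1) implies both width conditions above. Fix an initialization at which both conclusions hold, so that only the minibatches remain random.

By (3.1) and the output bound, there is $H=C\chi\ge1$ such that the normalized loss $F=L_S/H$ satisfies $F(W^{(0)})\le1/e$. The two algorithms differ only through the parameters
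$$
(\nu,q)=(1,1)\ \text{ for GD},\qquad (\nu,q)=(G/\gamma,\chi)\ \text{ for SGD}.
$$
Here $\nu$ will bound the ratio of the minibatch gradient norm to the full gradient norm, and $q$ is the order of the moment that we follow. Put
$$
\alpha=\min\{\alpha_0,\alpha_1\},\qquad \rho=\frac{\alpha^2\gamma^2\eta m}{8H},\qquad \psi=\Big(\frac4\alpha+\sqrt{2\lambda}\Big)\frac{\nu H}{\gamma\sqrt m}.
$$
The hypotheses on $\eta$, $T$ and $m$ give, respectively,
$$
4\lambda G^2\nu^2q\,\eta m\le1,\qquad K\rho\ge\int_{\epsilon/(eH)}^1z^{-2p}\,dz,\qquad \psi\,\big(2\log(GT)+2\big)\le\frac\tau2.\tag{5.1}
$$
For the second inequality, the integral is at most $CH\Gamma$, so $T\ge CH^2\gamma^{-2}\Gamma$ suffices. For the third, $m\ge CG^8L^{20}\gamma^{-16}H^2\iota^3\log^2(GT)$ suffices. Both conditions follow from (4.1).

Call $W$ *good* if $\|W-W^{(0)}\|\le\tau/2$ and $F(W)\le1$. Let $\theta$ be the first $k$ for which $W^{(k)}$ is not good. Define
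$$
\Delta(W)=\frac{\eta\|\nabla L_S(W)\|^2}{4L_S(W)},
$$
with $\Delta(W)=0$ if $L_S(W)=0$. The next three lemmas are proved in Appendix C. The first describes one iteration.

**Lemma 5.3.** Let $W$ be good and let $W^+$ be the next iterate. Write $F=F(W)$ and $\Delta=\Delta(W)$. Then

1. $\Delta\le1/(8q\nu^2)$, and $\Delta\ge2\rho F^{2p-1}$ if $F>0$;
2. $\|W^+-W\|\le\psi\min\{\Delta,\ \eta mG\sqrt F\}$;
3. $\mathbb E[F(W^+)^q]\le e^{-q\Delta}F^q$.

The second gives convergence as long as the iterates are good, and the third shows that they remain good.

**Lemma 5.4.** $\mathbb P\big(\theta>K\text{ and }L_S(W^{(K)})>\epsilon\big)\le e^{-q}$.

**Lemma 5.5.** $\mathbb P(\theta\le K)\le e^{-q}$.

*Proof of Theorems 4.1 and 4.3.* Given our initialization, Lemmas 5.4 and 5.5 bound the probability of $L_S(W^{(K)})>\epsilon$ by $2e^{-q}$. For GD the trajectory is deterministic and $2/e<1$, so this event does not occur. For SGD its probability is at most $2e^{-\chi}\le\delta/4$. The excluded initializations have probability at most $3\delta/4$. ∎

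## 6 Conclusions and Future Work

The convergence theorems of ZCZG follow from a Gram matrix bound, a resolvent bound that is uniform over sparse changes of the activations, and a one-step moment inequality. We have not optimized the exponents. It would be useful to know whether the resolvent argument stays as short for residual and convolutional networks.

## Appendix A. Proof of Theorem 5.1

All quantities are evaluated at $W^{(0)}$. Let $t_l^{ij}$ be the cosine of the angle between $h_{l,i}$ and $h_{l,j}$. Let $P_{ij}$ be the fraction of units in layer $L$ that are active on both $x_i$ and $x_j$. Put $\xi=c\phi^3/n^2$, with $c\le1/16$.

Apply (F1) and (F3) to each layer, conditionally on the earlier layers. Except with probability $4n^2Le^{-c_0m\xi^2}\le\delta/4$, for all $i,j$ and $1\le l\le L$,
$$
\left|\frac{\langle h_{l,i},h_{l,j}\rangle}{\|h_{l-1,i}\|\,\|h_{l-1,j}\|}-\kappa(t_{l-1}^{ij})\right|\le\xi,\qquad
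\left|P_{ij}-\frac14-\frac{\arcsin t_{L-1}^{ij}}{2\pi}\right|\le\xi.\tag{A.1}
$$
The case $i=j$ shows that each layer multiplies squared norms by a factor in $[1-\xi,1+\xi]$. Hence $\|h_{l,i}\|^2\ge1-L\xi\ge1/2$, so the cosines are defined at each stage. It also follows that $t_l^{ij}\le\kappa(t_{l-1}^{ij})+2\xi$.

**The classes stay separated.** Let $y_i\ne y_j$, so that $t_0^{ij}\le1-\phi^2/2$. For $t\in[1-\phi^2/2,1]$ we have $\arccos t\le\pi\phi/2$, and hence
$$
\kappa(t)-t=\frac1\pi\int_t^1\arccos z\,dz\le\frac{\phi^3}4.
$$
Since $\kappa$ is increasing and $L\phi\le1$, induction gives
$$
t_l^{ij}\le1-\phi^2/2+3l\phi^3/8\le1-\phi^2/8.
$$
Also $t_0^{ij}\ge2\mu^2-1$, and $t_l^{ij}\ge0$ for $l\ge1$. Writing $t_{ij}=t_{L-1}^{ij}$, we conclude that
$$
|t_{ij}|\le1-\phi^2/8\quad\text{whenever }y_i\ne y_j.\tag{A.2}
$$

**The gradients do not cancel.** Given $a\ge0$, put $a_i'=a_i\|h_{L-1,i}\|\ge a_i/2$ and
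$$
Q_k=\sum_{i,j}a_i'a_j'y_iy_jt_{ij}^k=\Big\|\sum_ia_i'y_i\Big(\frac{h_{L-1,i}}{\|h_{L-1,i}\|}\Big)^{\otimes k}\Big\|^2\ge0.
$$
Let $r\ge r_0=\lceil4\phi^{-2}\log(2n)\rceil$. In $Q_{2r}$, the diagonal contributes $\|a'\|^2$, and all terms with equal labels are nonnegative. For unequal labels, (A.2) gives $t_{ij}^{2r}\le1/(2n)$. Therefore
$$
Q_{2r}\ge\|a'\|^2-\frac1{2n}\Big(\sum_ia_i'\Big)^2\ge\frac12\|a'\|^2.
$$
On $[-1,1]$, the arcsine series gives
$$
\frac{t\arcsin t}{2\pi}=\sum_{r\ge1}d_rt^{2r},\qquad d_r=\frac{\binom{2r-2}{r-1}}{2\pi\,4^{r-1}(2r-1)}\ge cr^{-3/2}.
$$
The last-layer gradients have inner products $m_LP_{ij}\langle h_{L-1,i},h_{L-1,j}\rangle$. So (A.1) yields
$$
\frac1{m_L}\Big\|\sum_ia_iy_i\nabla_{W_L}f_i\Big\|^2\ge\frac{Q_1}4+\sum_{r\ge1}d_rQ_{2r}-n\xi\|a'\|^2\ge\big(cr_0^{-1/2}-n\xi\big)\|a'\|^2.
$$
If the constant in $\xi$ is small enough, the right side is at least $c\phi\|a\|_\infty^2/\sqrt{\log(2n)}$. The other layers only increase the norm, and $\sqrt{\log(2n)}\le\chi$. The theorem follows. ∎

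## Appendix B. Proof of Theorem 5.2

Fix one input, and let $A,D,R,g,h,b$ be the objects of Section 3.4 at initialization. In Steps 1–3, $W_l$ means $W_l^{(0)}$. Put
$$
\beta=\frac{c_1\omega^2}{L^5\iota},\qquad s=7L\beta m,\qquad \tau=c_2\beta^{3/2}L^{-5/2},
$$
where $c_1,c_2$ are small absolute constants. The constants in the upper bounds below do not depend on $c_1$ or $c_2$. The width condition makes $m\beta^2$, and hence $m/L^2$, as large a multiple of $\iota$ as we wish.

Steps 1–3 exclude four events, each of probability at most $e^{-\chi}=\delta/(8n)$. Over all inputs this totals $\delta/2$. Step 4 is deterministic.

**Step 1: the forward pass.** Except with probability $e^{-\chi}$,
$$
\|A\|_{\rm op}\le C,\qquad \tfrac12\le\|h_l\|\le2\ \text{ for all }l,\qquad \#\{\text{hidden }j:|g_j|\le\beta/\sqrt m\}\le6L\beta m.\tag{B.1}
$$
The first bound is (F2), because $\|A\|_{\rm op}$ is the largest norm of a block. For the others, condition on the layers before $l$. By (F1), $\|h_l\|^2/\|h_{l-1}\|^2$ is within $1/(2L)$ of $1$. Each preactivation in layer $l$ is normal with standard deviation at least $1/(2\sqrt m)$, so it has modulus at most $\beta/\sqrt m$ with probability at most $2\beta$. By (F1), at most $3\beta m_l$ of them do. The total failure probability is at most $6Le^{-cm\beta^2}$.

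**Step 2: all nearby resolvents.** An *override* selects at most $s$ hidden units and prescribes a value in $\{0,1\}$ for each. Let $D'$ be $D$ with these values substituted. We claim that, except with probability $e^{-\chi}$,
$$
\|(I-D'A)^{-1}\|_{\rm op}\le\Lambda:=CL^2\quad\text{for every override.}\tag{B.2}
$$

First fix an override and a unit vector $u$ supported in one layer $k$. Define $u_k=u$ and $u_l=D_l'W_lu_{l-1}$ for $l>k$. These are the blocks of $(I-D'A)^{-1}u$ in layers $k,\dots,L$, and its other blocks vanish.

Condition on $W_1,\dots,W_{l-1}$, which determine $u_{l-1}$ and $h_{l-1}$. Then $\|u_l\|^2$ is a sum of independent terms, one for each row $w$ of $W_l$. The symmetry $w\mapsto-w$ gives
$$
\mathbb E\big[\mathbf 1\{\langle w,h_{l-1}\rangle>0\}\langle w,u_{l-1}\rangle^2\big]\le\|u_{l-1}\|^2/m_l,
$$
and an overridden row has mean at most $2\|u_{l-1}\|^2/m_l$. So the conditional mean of $\|u_l\|^2$ is at most $(1+s/m)\|u_{l-1}\|^2$, where $s/m\le1/(2L)$. By (F1), except with probability $2Le^{-c_0m/(4L^2)}$, every layer multiplies the squared norm by at most $1+1/L$. In that case
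$$
\|u_l\|\le2\quad\text{for all }l\ge k.\tag{B.3}
$$

Now split each layer into at most $CL^2$ groups of at most $c_0m/(16L^2)$ coordinates. As test vectors $u$, take a net (F2) for each group, together with all coordinate vectors. There are at most $2N\cdot5^{c_0m/(16L^2)}$ test vectors. The number of overrides is at most $(2N+1)^s\le e^{s\iota}\le e^{7c_1m/L^2}$. For $7c_1\le c_0/16$, a union bound gives (B.3) for all overrides and test vectors, except with probability $4LNe^{-c_0m/(16L^2)}\le e^{-\chi}$.

On this event, $(I-D'A)^{-1}$ has norm at most $4\sqrt{L+1}$ on each group. Cauchy–Schwarz over the at most $CL^3$ groups proves (B.2).

**Step 3: the entries of $b$.** In layer $L$ the entries of $b$ are $\pm1$. For any other coordinate $j$, take $u=e_j$ and the empty override in Step 2. With $w_r$ the rows of $W_L$,
$$
\langle b,e_j\rangle=\langle v,Re_j\rangle=\sum_rv_r\mathbf 1\{\langle w_r,h_{L-1}\rangle>0\}\langle w_r,u_{L-1}\rangle.
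$$
Condition on $W_1,\dots,W_{L-1}$. The summands are independent, and their means add up to zero because $\sum_rv_r=0$. Applying (F1) to the summands multiplied by $\sqrt{m_L}$ gives
$$
\mathbb P\big(|\langle b,e_j\rangle|>t\text{ and }\|u_{L-1}\|\le2\big)\le2e^{-c_0t^2}\qquad(0<t\le\sqrt m).
$$
Use this for all $j$ with $t=C\sqrt\iota$, and for $j=0$ with $t=C\sqrt\chi$. By (B.3) and (3.2), outside two further events of probability $e^{-\chi}$ each,
$$
\|b\|_\infty\le C\sqrt\iota,\qquad |f(W^{(0)})|\le C\sqrt\chi.\tag{B.4}
$$

**Step 4: perturbation.** Let $\|W-W^{(0)}\|\le\tau$. Along the segment from $W^{(0)}$ to $W$, we have $A(t)=A+tE$ with $\|E\|_{\rm op}\le\tau\le1/(2\Lambda)$. Let $[0,t^*]$ be the largest initial subinterval of $[0,1]$ on which $\|g(t)-g\|\le\beta^{3/2}$, and let $t\le t^*$.

A unit whose activation has changed satisfies $|g_j|\le|g_j(t)-g_j|$. At most $\beta m$ such units can have $|g_j|>\beta/\sqrt m$. By (B.1), at most $s$ activations have changed in total, so $D(t)$ arises from an override. By (B.2), the least singular value of $I-D(t)A(t)$ is at least $1/\Lambda-\tau$. Hence
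$$
\|R(t)\|_{\rm op}\le2\Lambda.
$$
Now (3.3) gives $\|\dot h(t)\|\le2\Lambda\tau\|h(t)\|$. Grönwall's inequality and (B.1) yield
$$
\|h(t)-h\|\le(e^{2\Lambda\tau}-1)\|h\|\le CL^{5/2}\tau,
$$
$$
\|g(t)-g\|=\|A(t)(h(t)-h)+tEh\|\le CL^{5/2}\tau.
$$
For small $c_2$, both bounds are at most $\beta^{3/2}/2$. Continuity then forces $t^*=1$.

Mark the values at $t=1$ with a tilde. Subtracting the two backward equations gives
$$
\tilde b-b=\tilde R^\top\big(A^\top(\tilde D-D)b+E^\top\tilde Db\big).
$$
By (B.4), both $\|(\tilde D-D)b\|$ and $\sqrt\beta\,\|b\|$ are at most $C\sqrt{s\iota}$. Since $\tau\le\sqrt\beta$, it follows that $\|\tilde b-b\|\le C\Lambda\sqrt{s\iota}$. Also $\|\tilde h-h\|\le\sqrt\beta$, and so $\|\tilde h_l\|\le3$ for every $l$. Formula (3.2) now gives
$$
\|\nabla f(W)-\nabla f(W^{(0)})\|\le3\|\tilde b-b\|+3\|(\tilde D-D)b\|+\|b\|\,\|\tilde h-h\|\le CL^2\sqrt{s\iota}.
$$
The right side equals $C\sqrt{7c_1}\,\omega\sqrt m$, which is at most $\omega\sqrt m$ for small $c_1$. Finally,
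$$
\|\nabla f(W)\|\le3\|\tilde b\|\le6\Lambda\|v\|\le CL^2\sqrt m.\qquad∎
$$

## Appendix C. Proof of the Lemmas in Section 5

### C.1 Proof of Lemma 5.3

If $F=0$, then (3.1) gives $W^+=W$, and all claims hold. Assume $F>0$. Write $a_i=-\ell'(y_if_i(W))\ge0$, $\nabla=\nabla L_S(W)$ and $W^+=W-\eta\widehat\nabla$.

Some example has loss at least $L_S(W)\ge F$. Since $F\le1$, Assumption 3.2 gives $\|a\|_\infty\ge\alpha F^p$. Theorems 5.1 and 5.2, with $\omega\le\gamma$, and (3.1) then give
$$
\alpha\gamma\sqrt m\,F^p\le\gamma\sqrt m\,\|a\|_\infty\le\|\nabla\|\le\frac{G\sqrt m}{n}\sum_ia_i\le G\sqrt{2\lambda mL_S(W)}.\tag{C.1}
$$
For both algorithms,
$$
\|\widehat\nabla\|\le\nu\|\nabla\|.\tag{C.2}
$$
Indeed, this is an equality for GD, and for SGD it follows from $\|\widehat\nabla\|\le G\sqrt m\|a\|_\infty$.

Claim 1 follows from (C.1) and (5.1). For claim 2, (C.1) and $F^p\ge F$ give
$$
\eta\|\nabla\|=\frac{4\Delta HF}{\|\nabla\|}\le\frac{4H\Delta}{\alpha\gamma\sqrt m},\qquad \eta\|\nabla\|\le\eta G\sqrt{2\lambda mHF}.
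$$
Multiply these bounds by $\nu$ and use (C.2) and $\gamma\le1\le H$.

In particular $\|W^+-W\|\le\psi\le\tau/2$, so Theorem 5.2 applies on the whole segment from $W$ to $W^+$. Integrating (3.3), we get
$$
|f_i(W^+)-f_i(W)|\le G\sqrt m\,\eta\|\widehat\nabla\|,
$$
$$
\big|f_i(W^+)-f_i(W)+\eta\langle\nabla f_i(W),\widehat\nabla\rangle\big|\le2\omega\sqrt m\,\eta\|\widehat\nabla\|.
$$
Insert these into (3.1), average over $i$, and use (C.1) and (C.2):
$$
L_S(W^+)\le L_S(W)-\eta\langle\nabla,\widehat\nabla\rangle+\Big(\frac{2\omega\nu}\gamma+\frac{\lambda G^2\nu^2\eta m}2\Big)\eta\|\nabla\|^2.
$$
The bracket is at most $1/2$. Put $X=\langle\nabla,\widehat\nabla\rangle/\|\nabla\|^2$, so that $\mathbb EX=1$ and $|X|\le\nu$. We have shown that
$$
F(W^+)\le F\,(1+2\Delta-4\Delta X)\le Fe^{2\Delta-4\Delta X}.
$$
Hoeffding's lemma and claim 1 give
$$
\mathbb E[F(W^+)^q]\le F^q\exp\big(-2q\Delta+8q^2\Delta^2\nu^2\big)\le F^qe^{-q\Delta}.\qquad∎
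$$

### C.2 Proof of Lemma 5.4

Let $Y_k=F(W^{(k)})\mathbf 1\{\theta>k\}$ and $U_k=(\mathbb EY_k^q)^{1/q}\le1$. Apply claims 1 and 3 of Lemma 5.3, the bound $e^{-z}\le1-z/2$ on $[0,1]$, and Jensen's inequality:
$$
U_{k+1}^q\le U_k^q-q\rho\,\mathbb EY_k^{q+2p-1}\le U_k^q-q\rho\,U_k^{q+2p-1}.
$$
Since $(1-z)^{1/q}\le1-z/q$ on $[0,1]$, this gives $U_{k+1}\le U_k-\rho U_k^{2p}$. If $U_K>\epsilon/(eH)$, then
$$
K\rho\le\sum_{k<K}\frac{U_k-U_{k+1}}{U_k^{2p}}\le\int_{U_K}^{U_0}z^{-2p}\,dz<\int_{\epsilon/(eH)}^1z^{-2p}\,dz,
$$
contradicting (5.1). So $U_K\le\epsilon/(eH)$, and Markov's inequality gives $\mathbb P(Y_K>\epsilon/H)\le e^{-q}$. ∎

### C.3 Proof of Lemma 5.5

Let $F_k=F(W^{(k)})$ and $\Sigma_k=\sum_{j<k}\Delta(W^{(j)})$. By claim 3 of Lemma 5.3, the process $(F_ke^{\Sigma_k})^q$, stopped at $\theta$, is a nonnegative supermartingale. It starts at $F_0^q\le e^{-q}$. By Ville's inequality, with probability at least $1-e^{-q}$,
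$$
F_k\le e^{-\Sigma_k}\quad\text{for all }k\le\theta.
$$
Suppose that this holds and that $\theta\le K$. Then $F_\theta\le1$. We bound the lengths of the steps $k<\theta$ by claim 2.

- The steps with $\Sigma_k\le2\log(GT)$ have total length at most $\psi(2\log(GT)+1)$, because each $\Delta$ is at most $1$.
- Every other step has $\sqrt{F_k}\le1/(GT)$, and hence length at most $\psi\eta m/T=\psi/K$.

By (5.1), the total length is at most $\tau/2$. So $W^{(\theta)}$ is good, which contradicts the definition of $\theta$. ∎
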